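# The Price of Computable Regret Bounds in Meta-Learning Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantee of Balcan, Harris, Khodak and Wu for meta-learning adversarial multi-armed bandits depends on the Tsallis entropy of *estimated* optimal arms, so the learner can evaluate it. We determine how far any guarantee with this property can be improved. Consider $T$ tasks with $m$ rounds and $d$ arms whose true optima have distribution $p$, and let $n=\sum_a\min\{1,dp(a)\}$. For every $p$ we construct tasks on which every valid computable bound, for every learner, exceeds the actual task-averaged regret by $\Omega(\min\{m,\sqrt{m(\sqrt n+n/\log T)}\})$. A single algorithm that does not know $p$ matches this up to $O(\log^3(dm))$ once $T$ exceeds a polynomial in $d$ and $m$. It follows that the dimension factor in the Tsallis entropy bound is necessary for computable bounds with polynomially many tasks, even where the regret itself does not need it. An error of order $d^{1/4}\sqrt m$ persists with infinitely many tasks. The lower bound uses the approximate degree of OR, and the upper bound uses a classical simulation of Grover search.

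## 1 Introduction

A company that runs a new bandit experiment every day will eventually ask how much it is losing compared to each day's best option. It cannot look up the answer, because it never saw the outcomes of the options it did not try. A theorem promising low regret when the same few options tend to be best does not settle the question either, since the company cannot check that hypothesis. It needs a regret bound that can be computed from its logs.

Balcan et al. [1] prove such a bound for *meta-learning* across adversarial multi-armed bandit (MAB) tasks. With high probability, their task-averaged regret is at most

$$o_T(1)+2\min_{\beta\in(0,1]}\sqrt{\hat H_\beta\, d^\beta m/\beta},\tag{1}$$

where $\hat H_\beta$ is the Tsallis entropy of the arms that the learner estimates to be optimal. They close by noting that estimated optima are computable, while true optima would be more natural. We ask how small a bound can be if it is computable and also controlled by the true optima.

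We call a computable bound that is valid on all loss sequences a *certificate*, and its excess over the regret its *slack*. If the true optima have distribution $p$, we show that the optimal slack is, up to factors logarithmic in $d$ and $m$,

$$\Gamma(n)=\min\left\{m,\ \sqrt{m\left(\sqrt n+\frac{n}{\log T}\right)}\right\}\qquad\text{at}\qquad n=n(p)=\sum_{a=1}^d\min\{1,dp(a)\}.\tag{2}$$

Our contributions are the following.

1. We prove that every certificate has size and slack $\Omega(\Gamma(n(p)))$ on some tasks whose optima have distribution $p$ (Theorem 3.1). This holds for every $p$ and every learner, even one that knows $p$.
2. We deduce that, with polynomially many tasks, each term in the minimum (1) is optimal among certificates on its entropy class, up to logarithms. We also exhibit a $p$ for which regret $\tilde O(\sqrt m)$ is achievable but nothing below $\tilde\Omega(d^{1/4}\sqrt m)$ can be certified (Section 4).
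3. We give a meta-learner with slack $\tilde O(\Gamma(n))$ and certificate $\tilde O(\sqrt{nm})$, where $n$ is determined by the true optima (Theorem 5.1). So with polynomially many tasks, the multiplier $\min_\beta d^\beta H_\beta/\beta$ can be replaced by $n(p)$ and by nothing substantially smaller.

## 2 Related work

Osadchiy et al. [2] point out that the estimated entropy in (1) may far exceed the true one. They and Khodak et al. [3] obtain bounds in terms of true optima by assuming a gap between the best and second-best arms. Without a gap, Azizi et al. [4] obtain asymptotic regret $\tilde O(s^{3/2}\sqrt m)$ when $s$ arms contain all optima. Lattimore [5] studies how regret can be traded between favored and unfavored arms in one task. None of these works lower-bounds what can be certified.

Certificates appear in reinforcement learning [6], and Hartline et al. [7, 8] audit the regret of a single long run from bandit data. Estimating the optimal value of one stochastic problem is studied in [9, 10]. In our setting the best arm changes with every short task, and we know of no earlier rate for this problem. Our lower bound is analogous to the failure of honest confidence intervals to adapt to smoothness [11].

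We borrow several tools. The lower bound uses moment matching as in support-size estimation [12], interpolation at the squares as in Špalek's dual polynomial for OR [13], and squared Krawtchouk polynomials as in the linear programming bound for codes [14]. The upper bound combines Grover's iteration [15], the boundedness of quantum amplitudes when each query sees a different input [16], signed sampling of circuit paths [17], and isolation by subsampling [18]. Its shortlists are built in levels as in [4, 19] and analyzed by a symmetry argument like that for stable lotteries [20].

## 3 Certifying the regret of bandit meta-learners

There are $d\ge2$ arms. On round $i\in[m]$ of task $t\in[T]$ the learner plays $a_{t,i}$ and sees only $\ell_{t,i}(a_{t,i})$. All losses $\ell_{t,i}\in[0,1]^d$ are fixed in advance. Let $a_t^*$ minimize $\sum_i\ell_{t,i}(a)$, with ties broken arbitrarily, and let $\bar x$ be the empirical distribution of $a_1^*,\dots,a_T^*$. The **task-averaged regret** is

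$$\bar R=\frac1T\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(a_t^*)\big).$$

We write $\bar\ell=\frac1T\sum_{t,i}\ell_{t,i}(a_{t,i})$ and $x_+=\max\{x,0\}$. Full proofs are in the appendices.

### 3.1 Certificates and task similarity

A learner is **$\delta$-certified** if it outputs a number $\hat U$, determined by its observations and random bits, such that $\Pr(\bar R\le\hat U)\ge1-\delta$ on every loss sequence. Theorem 4.1 of [1] is a statement of this form, with $\hat U$ equal to its right-hand side.

The Tsallis entropy is $H_\beta(p)=\sum_a\frac{p(a)^\beta-p(a)}{1-\beta}$, with the Shannon entropy as its limit at $\beta=1$. Our measure $n(p)\in[1,d]$ is dominated by all of these entropies. Every arm other than a most likely one $a_1$ has $p(a)\le1/2$, and so contributes at least $p(a)^\beta/2$ to $H_\beta(p)$. Hence

$$n(p)\le1+\sum_{a\ne a_1}(dp(a))^\beta\le1+2d^\beta H_\beta(p)\qquad\text{for all }\beta\in(0,1].\tag{3}$$

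### 3.2 A lower bound for every distribution of optima

**Theorem 3.1.** *There are universal constants $c,T_0>0$ such that the following holds for all $d\ge2$, $m\ge1$, $T\ge T_0$ and all distributions $p$ on $[d]$. There is a distribution $\mathcal D_0$ over tasks whose optimal arm is almost surely unique and has law $p$, such that every $\delta$-certified learner run on $T$ independent tasks from $\mathcal D_0$ satisfies*

$$\hat U\ge c\,\Gamma(n(p))\qquad\text{and}\qquad|\bar R|\le\frac{n(p)}{2d}\,\hat U$$

*with probability at least $0.95-\delta$. On this event the slack is at least $c\,\Gamma(n(p))/2$.*

*Proof sketch.* Under $\mathcal D_0$, most tasks have essentially identical arms, and an $O(n/d)$ fraction have many good arms. Under an alternative $\mathcal D_1$, a constant fraction of tasks hide a good arm at a random position. The law of the observations is close to a low-degree polynomial in the density of good arms, so interpolation lets the rare tasks of $\mathcal D_0$ imitate the hidden arms of $\mathcal D_1$. A second interpolation puts one good arm of each rare task inside a set of about $n$ arms, which lets us prescribe the law of the optimum. A certificate must be large under $\mathcal D_1$, and so it is large under $\mathcal D_0$. ∎

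The second inequality shows that every learner does well on these tasks. When $n(p)\ll d$, its regret is a small fraction of anything it can certify.

## 4 Limits of Tsallis entropy bounds

We first apply Theorem 3.1 to the similarity measure in (1). Let $\lambda_\beta=\frac{1-d^{\beta-1}}{1-\beta}$, with $\lambda_1=\log d$. Then $\frac12\le\lambda_\beta\le\min\{\frac1{1-\beta},\log d\}$, and the largest value of $H_\beta$ is $d^{1-\beta}\lambda_\beta$.

**Corollary 4.1.** *Let $T\ge T_0$, $\beta\in(0,1]$ and $0\le H\le d^{1-\beta}\lambda_\beta$. For every $\frac13$-certified learner there is a loss sequence with unique optima and $H_\beta(\bar x)\le H$ on which, with probability at least $1/2$, both $\hat U$ and $\hat U-\bar R$ are $\Omega\big(\Gamma(1+d^\beta H/\lambda_\beta)\big)$.*

When $T$ is polynomial in $d$ and $m$, this is $\tilde\Omega(\min\{m,\sqrt{Hd^\beta m}\})$, which matches the $\beta$-th term of (1). No change of base-learner, estimator or similarity statistic can remove the factor $d^\beta$ while keeping the bound computable. The next example shows that this factor can be due entirely to computability.

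**Corollary 4.2.** *Let $T\ge T_0$ and $m\ge\sqrt d$. Let $p$ put mass $1/d$ on each of $\lfloor\sqrt d\rfloor$ arms and the remaining mass on one other arm, so that $H_{1/2}(p)\le2$. Some algorithm has expected regret at most $(2\log d+3)\sqrt m$ on every task distribution whose optimal arm has law $p$. On one such distribution, every $\frac13$-certified learner has, with probability at least $1/2$,*

$$\hat U=\Omega\left(\sqrt m\left(d^{1/8}+\frac{d^{1/4}}{\sqrt{\log T}}\right)\right).$$

The term $d^{1/8}\sqrt m$ cannot be absorbed into an $o_T(1)$ remainder, however slowly that remainder decays. The reason is that bandit feedback does not identify the optimal loss.

**Corollary 4.3.** *If $m\ge\sqrt d$, there are two task distributions that induce exactly the same law on the observations of every learner, for every number of tasks, and whose expected optimal losses differ by $\Omega(d^{1/4}\sqrt m)$. For any two distributions that are indistinguishable in this sense, the difference is $O(d^{1/4}\sqrt m\log^{3/2}(2dm))$.*

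## 5 A meta-algorithm that audits its own regret

We now show that Theorem 3.1 is nearly tight. The main primitive tests whether any of $N$ arms has average loss below a threshold. Checking the arms one at a time takes $N$ blocks of rounds. Grover's iteration takes only $O(\sqrt N)$, and its amplitude is the mean of a random signed path that visits one arm per block, so a bandit learner can sample it.

The path has weight $e^{O(\sqrt N)}$, which averages out over exponentially many tasks. With fewer tasks we search over groups of arms, and this produces the term $N/\log T$. The amplitude is a matrix element of a product of orthogonal matrices, so it stays bounded even when different blocks disagree about which arms are good.

On each task the meta-algorithm does the following.

1. For each $s=1,2,4,\dots$ it samples a shortlist of $O(s\log d)$ arms from distributions maintained by multiplicative weights.
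2. With probability $T^{-1/6}$ it spends the task on an *audit*. This estimates either whether a given arm beats a shortlist or a lower bound on the optimal loss.
3. Otherwise it runs mirror descent from an initialization concentrated on one shortlist.

The certificate is the observed loss minus the best audited lower bound.

**Theorem 5.1.** *There is a universal constant $C$ such that, for $\delta\in(0,1)$ and $T\ge(dm\log\frac4\delta)^C$, this learner is $\delta$-certified and on every loss sequence satisfies*

$$\mathbb E(\hat U-\bar R)_+\le C\log^3(2dm)\,\Gamma(n(\bar x))\qquad\text{and}\qquad\mathbb E\,\hat U_+\le C\log^3(2dm)\min\{m,\sqrt{n(\bar x)m}\}.$$

*Validity and the first bound still hold if step 3 is replaced by any other algorithm.*

The function $n$ is concave, and both bounds are concave and nondecreasing in $n$. For i.i.d. tasks whose optimum has law $p$, they therefore hold with $n(p)$. Together with Theorem 3.1, this shows that the optimal slack is $\tilde\Theta(\Gamma(n(p)))$. For sufficiently large polynomial $T$, the optimal certificate is $\tilde\Theta(\min\{m,\sqrt{n(p)m}\})$.

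By (3), our certificate is never worse than (1) evaluated at the true entropies, up to logarithms and an additive $\tilde O(\sqrt m)$. It can be polynomially better. Give $d-2$ arms mass $d^{-2}$ each and split the rest equally between the other two. Then $n(p)\le3$, so the certificate is $\tilde O(\sqrt m)$. In contrast, (3) gives $d^\beta H_\beta=\Omega(d^\beta+d^{1-\beta})$ for every $\beta$, so the entropy bound is $\Omega(d^{1/4}\sqrt m)$.

## 6 Conclusion

A regret bound for meta-learning adversarial bandits can be both computable and controlled by the true optima. The best such bound is governed by $n(p)$, and it can be polynomially larger than the best achievable regret.

Our bounds differ by a factor $\log^3(2dm)$, and we have not optimized the number of tasks required in Theorem 5.1. The hard tasks contain near-ties, so the lower bound does not cover certificates that are valid only under a gap assumption. For bandit linear optimization the answer must depend on the domain. On the unit ball, playing one uniformly random unit vector for a whole task and taking the absolute total loss gives an unbiased estimate of a known multiple of the optimal loss. Corollary 4.3 therefore has no analogue there. The rate for general domains remains open.

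## A Proof of Theorem 3.1

A *model* is a random pair $u,v\in\{0,1\}^m$. Given a set $M\subset[d]$ of *marked* arms, drawn independently of $(u,v)$, the loss on round $i$ is $v_i$ for marked arms and $u_i$ for the others. Put

$$V=\sum_iu_i,\qquad X=\sum_i(u_i-v_i),\qquad W=\sum_i(u_i-\ell_i(a_i)).$$

The model has *scale* $g$ if $\mathbb EX_+\ge g/4$, $\mathbb EX^2\le2g^2$, $\operatorname{Var}V\le g^2$, and $\mathbb E|W|\le3g$ for every $M$ and every policy.

For a deterministic single-task policy, let $P_M$ be the law of the observed losses. For a signed measure $\nu$ on subsets of $[d]$, let $P_\nu=\sum_M\nu(M)P_M$. We write $\|\cdot\|$ for the $\ell_1$ norm and $\nu*\nu'$ for the image of $\nu\otimes\nu'$ under union, so $\|\nu*\nu'\|\le\|\nu\|\|\nu'\|$. Let $B_{A,\rho}$ be the law of a set containing each arm of $A$ independently with probability $\rho$. The point mass at $M$ is $\delta_M$.

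The model is *$(L,r,\eta)$-smooth* if, for every deterministic policy and all $M,A\subset[d]$, some measure-valued polynomial $Q$ of degree at most $L$ satisfies $\|P_{\delta_M*B_{A,\rho}}-Q(\rho)\|\le\eta$ for all $\rho\in[0,r]$.

**Step 1: choosing the model.** Let $n=n(p)$, $N=\lfloor n\rfloor-1$ and $C_0=10^7$. Assume for now that $N\ge4C_0$, and define

$$\tau=\frac{C_0}N,\quad k_1=\left\lfloor\min\left\{\frac{m+1}2,\frac1{2\sqrt\tau}\right\}\right\rfloor,\quad L_2=\lceil\log_4(100T)\rceil,\quad y=\min\left\{m,\frac1{100\tau L_2}\right\}.$$

If $\lfloor y\rfloor\ge\max\{k_1,L_2\}$, use Lemma A.2 with $k=\lfloor y\rfloor$ and $L=L_2$. Otherwise use Lemma A.1 with $k=k_1\ge1$. In the second case either $y<k_1+1$, or $y<L_2$ and hence $y^2\le1/(100\tau)$. Both imply $y\le4k_1$.

So in either case $k\ge\max\{k_1,y/4\}$. We obtain an $(L,r,\eta)$-smooth model of scale $g=\sqrt{km}=\Omega(\Gamma(n))$, with $\tau L^2\le r\le1$ and $\eta\le1/(100T)$.

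**Step 2: two laws for the marked set.** For $z\in(0,1/32]$ and the coefficients $c_j(z)$ of Claim A.1, define

$$\omega_{A,z}=\sum_{j=1}^Lc_j(z)\,(B_{A,\tau j^2}-\delta_\emptyset),\qquad\xi_{A,z}=B_{A,\tau z}-\delta_\emptyset-\omega_{A,z}.$$

Both have total mass zero, with $\|\omega_{A,z}\|\le8z\le\frac14$ and $\|\xi_{A,z}\|\le\frac94$. Since $\delta_\emptyset=B_{A,0}$, the claim shows that the combination defining $\xi_{A,z}$ annihilates polynomials in $\rho$ of degree at most $L$. Smoothness then gives

$$\|P_{\nu*\xi_{A,z}}\|\le\tfrac94\eta\|\nu\|\quad\text{for all }\nu.\tag{4}$$

Draw $a_0\sim p$ and let $A=[d]\setminus\{a_0\}$. The vector with entries $\frac{\lfloor n\rfloor}n\min\{1,dp(a)\}$ lies in $[0,1]^d$ and sums to $\lfloor n\rfloor$, so it is a convex combination of indicators of $\lfloor n\rfloor$-sets. Draw such a set and delete one element, choosing $a_0$ if it is present. This gives $S\subset A$ with $|S|=N$ and $\Pr(a\in S)\le dp(a)$.

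Let $\xi'=\xi_{S,1/32}$. Its mass at the empty set is at most $e^{-C_0/32}-1+\frac14\le-\frac12$. Hence $\psi=\delta_\emptyset+\xi'/|\xi'(\emptyset)|$ is supported on nonempty subsets of $S$ and has $\|\psi\|\le4$.

Now take $z=1/(\tau d)=N/(C_0d)$ and $\chi=\omega_{A,z}*\psi$. This measure has total mass zero, is invariant under permutations of $S$, and is supported on subsets of $A$ that meet $S$. Its positive and negative parts $\chi_\pm$ have a common mass $\zeta\le16z$. Define the probability measures

$$\nu_0=\frac{\delta_\emptyset+\chi_+}{1+\zeta},\qquad\nu_1=\frac{B_{A,1/d}+\chi_-}{1+\zeta}.$$

Then $(1+\zeta)(\nu_1-\nu_0)=\xi_{A,z}-\omega_{A,z}*\xi'/|\xi'(\emptyset)|$. By (4), $\|P_{\nu_1}-P_{\nu_0}\|\le\frac94\eta+\frac98\eta\le4\eta$.

If instead $N<4C_0$, take $u$ uniform, $v=\mathbf 1-u$, $S=\emptyset$, $\nu_0=\delta_\emptyset$, $\nu_1=\delta_A$ and $\zeta=\eta=0$, with $a_0$ and $A$ as above. The observations are uniform bits under both laws. This model has scale $g=\sqrt m=\Omega(\Gamma(n))$, because $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{m/3}$ and $\mathbb EW^2\le m$.

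**Step 3: prescribing the optimum.** Rank $a_0$ first, then $S$ in uniformly random order, then the other arms. Under $\nu_0$, the top-ranked optimal arm is $a_0$ unless $M\ne\emptyset$ and $X>0$. In that case it is the first element of $M\cap S$. By symmetry, each member of $S$ arises in this way with conditional probability at most $\zeta/N\le1/d$. So the law $p'$ of the top-ranked optimal arm satisfies $p'\le2p$.

For $b\in\{0,1\}$, define $\mathcal D_b$ as follows. With probability $1/2$, use the ranking above and draw $M\sim\nu_b$. Otherwise take $M=\emptyset$ and a ranking whose first arm has law $2p-p'$. Finally, replace $\ell_i(a)$ by $(1-\epsilon)\ell_i(a)+\epsilon\operatorname{rank}(a)/d$, where $\epsilon=10^{-4}/(dm)$. This changes cumulative losses by at most $10^{-4}/d$. They were integers before, so the top-ranked optimal arm becomes the unique optimum. Under $\mathcal D_0$ it has law $p$.

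We may reveal the coin, $a_0$, $S$ and the ranking to the learner, since their law does not depend on $b$. Given these, the past and the learner's random bits, the observations on one task differ by at most $2\eta$ in total variation. Coupling task by task, the full transcripts under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $2\eta T\le0.02$.

**Step 4: the certificate.** Let $G=X_+1_{M\ne\emptyset}$, and let bars denote averages over tasks. Since $a_0$ is never marked, the optimal loss is $V-G$ and the learner's loss is $V-W$, each up to $10^{-4}/d$. Here $V,X,W$ refer to the unperturbed losses. Note that $g\ge1$, and consider the event

$$\mathcal E=\{\bar\ell-\hat U\le\mathbb EV-g/50\},$$

which is determined by the transcript.

Under $\mathcal D_1$ we have $\Pr(M\ne\emptyset)\ge\frac{1-(1-1/d)^{d-1}}{2(1+\zeta)}\ge\frac18$, so $\mathbb EG\ge g/32$. For a large enough constant $T_0$, Chebyshev's inequality gives $\bar V-\bar G\le\mathbb EV-g/40$ with probability at least $0.99$. Together with $\bar R\le\hat U$, this implies $\mathcal E$. Hence $\mathcal E$ has probability at least $0.97-\delta$ under $\mathcal D_0$.

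Under $\mathcal D_0$ we have $G=W=0$ unless $M\ne\emptyset$, so $\mathbb E(\bar G+|\bar W|)\le5\zeta g\le80ng/(C_0d)$. By Markov's and Chebyshev's inequalities, with probability at least $0.98$,

$$\bar G+|\bar W|\le10^{-3}ng/d\qquad\text{and}\qquad\bar V\ge\mathbb EV-g/200.$$

If $\mathcal E$ also holds, then $\hat U\ge(0.02-0.005-0.001-0.0001)g\ge g/100$. Moreover $|\bar R|\le0.0012\,ng/d\le\frac n{2d}\hat U$. ∎

**Lemma A.1.** *For integers $1\le k\le(m+1)/2$ there is a $(2k,1,0)$-smooth model of scale $\sqrt{km}$.*

*Proof.* On $\{\pm1\}^m$ with the uniform measure, the polynomials $e_j=\binom mj^{-1/2}\sum_{|I|=j}\prod_{i\in I}\sigma_i$ are orthonormal. They satisfy $(\sum_i\sigma_i)e_j=b_{j+1}e_{j+1}+b_je_{j-1}$, where $b_j=\sqrt{j(m-j+1)}$.

Let $f=(e_{k-1}+e_k)/\sqrt2$ and draw $\sigma$ with density $f^2$. Set $u_i=(1+\sigma_i)/2$ and $v_i=1-u_i$. Then $X=\sum_i\sigma_i$ and $V=(m+X)/2$, and the recurrence gives

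$$\mathbb EX=b_k\ge\sqrt{km/2},\qquad\mathbb EX^2=\tfrac12(b_{k-1}^2+2b_k^2+b_{k+1}^2)\le2km.$$

Next, $W=\sum_i\sigma_i1_{a_i\in M}$. Under the uniform measure this is a martingale with increments bounded by one, so $\mathbb E_{\rm unif}e^{\theta|W|}\le2e^{\theta^2m/2}$. The log-Sobolev inequality on the cube [21] gives $\mathbb E_{\rm unif}f^2\log f^2\le2\deg f$ whenever $\mathbb E_{\rm unif}f^2=1$. The variational formula for relative entropy therefore yields

$$\mathbb E|W|\le\inf_{\theta>0}\left(\frac{2k+\log2}\theta+\frac{\theta m}2\right)\le3\sqrt{km}.$$

For smoothness, fix observations $o\in\{0,1\}^m$. They determine the arms $a_i$ played. Their probability is $2^{-m}f(\sigma)^2$ at $\sigma_i=(2o_i-1)(1-2\cdot1_{a_i\in M})$. This is a polynomial of degree at most $2k$ in the indicators $1_{a\in M}$. Averaging over independent marks gives a polynomial of degree at most $2k$ in $\rho$. ∎

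**Lemma A.2.** *For integers $1\le L\le k\le m$ there is an $(L,\frac L{100k},4^{-L})$-smooth model of scale $\sqrt{km}$.*

*Proof.* Let $\Delta=\frac14\sqrt{k/m}$. With $U_i$ independent and uniform on $[0,1]$, set $u_i=1_{U_i\le1/2}$ and $v_i=1_{U_i\le1/2-\Delta}$. Then $X\sim\mathrm{Bin}(m,\Delta)$, $0\le W\le X$ and $\operatorname{Var}V=m/4$, which gives the scale.

For smoothness we may assume $A\cap M=\emptyset$. Let $Y_a$ be the likelihood ratio, marked against unmarked, of the observations from arm $a$. Then $F(\rho)=P_{\delta_M*B_{A,\rho}}$ has density $\prod_{a\in A}(1+\rho(Y_a-1))$ with respect to $P_M$. This polynomial extends to complex $\rho$. For $|\rho|\le1$ and $y>0$, define

$$\phi(y)=1+(y-1)\operatorname{Re}\rho+8|\rho|(y-1-\log y).$$

We use the two elementary inequalities

$$|1+w|\le1+\operatorname{Re}w+\min\{|w|^2/2,\,2|w|\},\qquad y-1-\log y\ge\tfrac14\min\{|y-1|^2,|y-1|\}.$$

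Together they give $\phi(y)\ge|1+\rho(y-1)|$. The second also gives $\phi\ge7/8$.

Under $P_M$, playing $a\in A$ multiplies $Y_a$ by $1\pm2\Delta$ with equal probabilities and leaves the other ratios unchanged. The conditional expected increase of $\phi(Y_a)$ is therefore

$$-4|\rho|\log(1-4\Delta^2)\le\frac{2|\rho|k}m\le\frac{3|\rho|k}m\,\phi(Y_a).$$

Since $\phi(1)=1$, induction over rounds gives $\|F(\rho)\|\le\mathbb E\prod_a\phi(Y_a)\le e^{3|\rho|k}$.

By Cauchy's formula on $|\rho|=L/k$, the coefficient of $\rho^j$ in $F$ has norm at most $e^{3L}(k/L)^j$. For $0\le\rho\le L/(100k)$, the terms of degree above $L$ thus have total norm at most $e^{3L}\sum_{j>L}100^{-j}\le4^{-L}$. ∎

**Claim A.1.** *For $z\in(0,1]$ there are $c_1(z),\dots,c_L(z)$ with $\sum_j|c_j(z)|\le4z$ such that $Q(z)-Q(0)=\sum_jc_j(z)(Q(j^2)-Q(0))$ for every polynomial $Q$ of degree at most $L$.*

*Proof.* Lagrange interpolation at $0,1,4,\dots,L^2$ gives $c_j(z)=\frac z{j^2}\prod_{i\in[L]\setminus\{j\}}\frac{i^2-z}{i^2-j^2}$. Hence

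$$|c_j(z)|\le\frac z{j^2}\prod_{i\in[L]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}=\frac z{j^2}\cdot\frac{2(L!)^2}{(L-j)!(L+j)!}\le\frac{2z}{j^2}.\qquad∎$$

## B Proofs of the corollaries

Let $p_s$ put mass $1/d$ on each of $s\le d-1$ arms and the rest on one other arm. Then $n(p_s)=s+1$.

*Proof of Corollary 4.1.* Take $s=\lfloor d^\beta H/(30\lambda_\beta)\rfloor$. Applying $x^\beta\le\beta x+1-\beta$ to the heavy arm gives

$$H_\beta(p_s)\le s/d+sd^{-\beta}\lambda_\beta\le3sd^{-\beta}\lambda_\beta\le H/10.$$

Draw tasks as in Theorem 3.1 with $p=p_s$. By concavity of $H_\beta$ and Markov's inequality, $H_\beta(\bar x)\le H$ with probability at least $0.9$. This event and that of the theorem hold together with probability above $1/2$. Averaging over the tasks gives the required fixed sequence. Finally, $s+1\ge(1+d^\beta H/\lambda_\beta)/60$. ∎

*Proof of Corollary 4.2.* The lower bound is Theorem 3.1 with $n(p)\ge\sqrt d$. For the upper bound, apply Lemma B.1 with $y=p$ and average over the optimal arm. Here $\sum_a\sqrt{p(a)}\le2$, and every positive mass is at least $1/d$. ∎

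*Proof of Corollary 4.3.* Run the construction of Appendix A with $p$ uniform, always choosing Lemma A.1 in Step 1. Then $\eta=0$ and $g=\Omega(d^{1/4}\sqrt m)$. The mean of $G$ is at least $g/32$ under $\mathcal D_1$ and at most $2\zeta g\le32g/C_0$ under $\mathcal D_0$, which proves the first statement.

For the second, the estimator of Lemma C.3 with $S=[d]$, $s=d$ and $h_0=\underline h(d)$ has the same mean under indistinguishable distributions. Their expected optimal losses therefore differ by at most $6m\underline h(d)$. Let $T\to\infty$. ∎

The next lemma is the usual analysis of mirror descent with a weighted entropy, a regularizer used in [22].

**Lemma B.1.** *For every distribution $y$ on $[d]$ there is a single-task algorithm whose expected regret against each arm $a$ with $y(a)>0$ is at most $\sqrt{m/y(a)}\log\frac1{y(a)}+\frac32\sqrt m\sum_b\sqrt{y(b)}$.*

*Proof.* Restrict to the support of $y$ and let $\eta_b=\sqrt{y(b)/m}$. Run mirror descent from $y$ with regularizer $\sum_bx(b)\log x(b)/\eta_b$ and importance-weighted loss estimates $\hat\ell_i$. The unprojected update is $\tilde x_{i+1}(b)=x_i(b)e^{-\eta_b\hat\ell_i(b)}$. With $B$ the Bregman divergence, the estimated regret is at most $B(e_a\|y)+\sum_iB(x_i\|\tilde x_{i+1})$.

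The first term is at most $\eta_a^{-1}\log\frac1{y(a)}+\sum_by(b)/\eta_b$. Each summand of the second is at most $\frac12\sum_b\eta_bx_i(b)\hat\ell_i(b)^2$, whose mean is at most $\frac12\sum_b\eta_b$. ∎

## C Proof of Theorem 5.1

For a task, let $\mu(a)=\frac1m\sum_i\ell_i(a)$, $\mu(A)=\min_{a\in A}\mu(a)$ and $\mu^*=\mu([d])$. With $C_1\ge1$ a large universal constant, put

$$\Lambda=\log(2dm),\quad J=\lceil\log_2d\rceil,\quad\varepsilon=(2dm)^{-2},\quad\underline h(N)=C_1\Lambda^{3/2}\sqrt{\frac{\sqrt N+N/\log T}m}.$$

**The audits.** For each scale $s\in\{1,2,4,\dots,2^J\}$, let $h_s=\underline h(6sJ)$. For each level $j\in[J]$, maintain a distribution $x_t^{s,j}$ over arms. At the start of task $t$, draw $6s$ arms independently from each $x_t^{s,j}$. Let $S_t^{s,j}$ be the set of arms drawn at scale $s$ and levels $1,\dots,j$.

With probability $T^{-1/6}$, audit the task by running a uniformly random one of the following $K=(J+1)(Jd+1)$ jobs.

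- Job $(s,j,a)$ is the estimator of Lemma C.2 with $S=S_t^{s,j}$, $\theta=3(j-1)h_s$ and $h=h_s$.
- Job $s$ is the estimator of Lemma C.3 with $S=S_t^{s,J}$ and $h_0=3Jh_s$.

Record $KT^{1/6}$ times the output for the job that was run. Record zero for every job that was not run, including on unaudited tasks. Given the past and the shortlists, each record has the mean described in its lemma. All records are bounded in absolute value by some known $B=O(d^2\sqrt m\Lambda^2T^{1/3})$.

Update $x_t^{s,j}$ by multiplicative weights, using the records of the jobs $(s,j,\cdot)$ as gains. On every gain sequence its average regret is at most $B\sqrt{2\log(d)/T}$. For $C$ large enough, the assumption on $T$ ensures

$$B\sqrt{2\log(2d/\delta)/T}\le\frac1{dm}.\tag{5}$$

**Validity.** Let $\bar Z_s$ be the average record of job $s$, and output

$$\hat U=\min\{m,\ \bar\ell-m\max_s\bar Z_s+1\}.$$

By Lemma C.3, the record of job $s$ on task $t$ has conditional mean at most $\mu_t^*$. By the Azuma–Hoeffding inequality, (5) and a union bound, with probability at least $1-\delta$ every $\bar Z_s$ is at most $\frac1T\sum_t\mu_t^*+\frac1m$. On this event $\bar R\le\hat U$.

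**The shortlists.** Let $n=n(\bar x)$ and fix the scale with $n\le s<2n$. The set $S^*=\{a:\bar x(a)\ge1/d\}$ has at most $s$ elements. It contains $a_t^*$ on all but at most an $s/d$ fraction of tasks.

Let $F_t^j$ be the event $\mu_t(S_t^{s,j})>\mu_t^*+3jh_s$, and let $F_t^0$ be the sure event. Put $\zeta_j=\frac1T\sum_t\Pr(F_t^j)$. Fix $j\ge1$, and let $\gamma_t(a)$ be the conditional mean of the record of job $(s,j,a)$. By Lemma C.2,

$$1_{F_t^j}\le1_{a_t^*\notin S^*}+\sum_{a\in S^*}\gamma_t(a)+\frac1d.$$

Consider a fresh draw $a\sim x_t^{s,j}$. The inequality $\mu_t(a)<\mu_t(S_t^{s,j})-3(j-1)h_s$ requires that $F_t^{j-1}$ holds and that $a$ is strictly better than all $6s$ draws at level $j$. Given the past, these two events are independent, and by symmetry the second has probability at most $1/(6s+1)$. Lemma C.2 therefore gives

$$\mathbb E\langle x_t^{s,j},\gamma_t\rangle\le\frac{\Pr(F_t^{j-1})}{2s}+\frac1d.$$

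By the multiplicative weights guarantee and (5), every arm satisfies $\mathbb E\frac1T\sum_t\gamma_t(a)\le\frac{\zeta_{j-1}}{2s}+\frac2d$. Summing over $S^*$ yields $\zeta_j\le\zeta_{j-1}/2+4s/d$. Hence $\zeta_J\le9s/d$.

**Slack.** The average $\bar Z_s$ differs from the average of its conditional means by at most $B/\sqrt T\le1/m$ in expected absolute value. By Lemma C.3,

$$\mathbb E(\hat U-\bar R)_+\le2+3Jh_sm\left(6+\frac{20d}s\zeta_J\right)=O\left(\Lambda^3\sqrt{m(\sqrt n+n/\log T)}\right).$$

Also $\hat U-\bar R\le2m$. This proves the first bound, and nothing so far depends on how unaudited tasks are played.

**Regret.** On unaudited tasks, choose a scale $s'$ by Exp3.P and run Lemma B.1 with

$$y=\left(1-\frac{s'}{4d}\right)\mathrm{Unif}(S_t^{s',J})+\frac{s'}{4d}\,\mathrm{Unif}([d]).$$

Exp3.P receives the task's total loss divided by $m$, or zero on audited tasks. With $J+1$ actions, its regret is $O(\sqrt{JT\log(JT)})$ with probability at least $1-1/T$ [23]. The audits and the choice of scale therefore add $O(1)$ to $\mathbb E\bar R_+$, compared with always using the scale $s$ fixed above.

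At scale $s$ we have $\sum_b\sqrt{y(b)}=O(\sqrt{sJ})$. Moreover $y(a)\ge1/(12sJ)$ on the shortlist and $y(a)\ge s/(4d^2)$ everywhere. Condition on the shortlists and audit times, which do not depend on play in unaudited tasks. Compare with the best shortlisted arm when $F_t^J$ fails, and with $a_t^*$ otherwise. By Lemma B.1, the conditional expected regret on an unaudited task $t$ is at most

$$3Jh_sm+O(\Lambda^{3/2}\sqrt{sm})+1_{F_t^J}\cdot O(\Lambda d\sqrt{m/s}).$$

These regrets are conditionally independent and lie in $[-m,m]$, so their fluctuations add at most $m/\sqrt T$. Using $\zeta_J\le9s/d$, we get $\mathbb E\bar R_+=O(\Lambda^3\sqrt{nm})$. Adding the slack and recalling that $\hat U\le m$ proves the second bound. ∎

The lemmas below concern one task and hold for every value $T\ge2$. Call a permutation of the rounds *good* if, for every arm $a$ and every block of $b$ consecutive positions, the average loss of $a$ on that block is strictly within $\sqrt{3\Lambda/b}$ of $\mu(a)$. By Hoeffding's inequality for sampling without replacement, a uniformly random permutation is bad with probability at most $2dm^2e^{-6\Lambda}\le\varepsilon$.

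**Lemma C.1.** *Fix a permutation of the rounds, a nonempty $A\subset[d]$, $u\in\mathbb R$ and $h\ge\underline h(|A|)$. There is a randomized test that chooses all its arms in advance, uses only a prescribed run of $\lfloor m/3\rfloor$ consecutive positions, and outputs $\Phi(A,u,h)$ with $|\Phi|\le T^{1/18}$. Its mean lies in $[0,1]$. If the permutation is good, the mean is at most $\varepsilon$ when $\mu(A)\le u$, and equals $1$ when $\mu(A)\ge u+h$.*

*Proof.* If $h>1$, output $1_{u<0}$. Assume $h\le1$. Pad $A$ with dummy arms to a list whose length $N$ is the power of two in $[4|A|,8|A|)$. Dummy arms count as having infinite loss, and an arbitrary arm is played in their place.

Let $P=\lceil64\Lambda\rceil$ and $q=\log T/(72P\log3)$. Let $w$ be the least power of two with $w\ge\max\{1,N/q^2\}$. Set $\kappa_j=2^{-j/8}h/25$, $u_0=u$ and $u_{j+1}=u_j+2\kappa_j$. Then every $u_j$ is less than $u+h$.

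*One trial.* For $0\le j\le\log_2(N/4)$, trial $j$ draws $r=N2^{-j}\ge4$ entries of the list independently and uniformly. It splits them into $D=\max\{1,r/w\}$ cells of equal size. Let $\vartheta=\arcsin D^{-1/2}$ and $k=\lceil\pi/(4\vartheta)\rceil$. Then $k-1\le\sqrt D$, and $k=1$ if $D=1$.

Reserve disjoint blocks of $\lceil3\Lambda/\kappa_j^2\rceil$ positions, one for each step $b\in[k]$ and each slot $l\in[r/D]$. For a cell $c$, define $y_b(c)=-1$ if for some $l$ the $l$-th arm of $c$ has average loss at most $u_j+\kappa_j$ on block $(b,l)$. Otherwise let $y_b(c)=1$. At each step the learner can observe $y_b(c)$ for one cell of its choice.

Choose $c_1$ uniformly. At each later step, move to a fresh uniform cell with probability $2/3$, and *hold* the current cell with probability $1/3$. Let

$$Y=3^{k-1}(-1)^{\#\text{holds}}\prod_{b=1}^ky_b(c_b).$$

Put $O_b=\operatorname{diag}(y_b)$, $\mathbf e=\mathbf 1/\sqrt D$ and $\mathbf R=2\mathbf e\mathbf e^\top-I$. Summing over paths gives

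$$\mathbb E[Y\mid\text{cells}]=\mathbf e^\top O_k\mathbf RO_{k-1}\cdots\mathbf RO_1\mathbf e.$$

All these matrices are orthogonal, so this lies in $[-1,1]$ for arbitrary losses. It equals $1$ if every $O_b=I$. Suppose instead that every $O_b$ is the same matrix $O$, with exactly one entry $-1$. Then $\mathbf RO$ rotates the span of $\mathbf e$ and that coordinate by $2\vartheta$. Since $\mathbf e^\top\mathbf R=\mathbf e^\top$, the mean is $\cos(2k\vartheta)$. This is nonpositive because $2k\vartheta\in[\pi/2,3\pi/2]$.

*The test.* Run each trial $P$ times, with independent randomness and disjoint blocks. Let $\Phi$ be the product of all the factors $(1+Y)/2$. Its mean is a product of numbers in $[0,1]$. Whenever $D>1$ we have $D\le q^22^{-j}$, so $|\Phi|\le3^{4qP}=T^{1/18}$.

Trial $j$ uses at most $2\sqrt{rw}$ blocks. The total number of positions is therefore

$$O\Big(P\sum_j\sqrt{Nw}\,2^{-j/2}\cdot\frac{\Lambda2^{j/4}}{h^2}\Big)=O\Big(\frac{\Lambda^3(\sqrt{|A|}+|A|/\log T)}{h^2}\Big),$$

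which is at most $m/3$ for $C_1$ large enough.

*Correctness.* Suppose the permutation is good. If $\mu(A)\ge u+h$, then every $O_b=I$ and the mean of $\Phi$ is $1$.

If $\mu(A)\le u$, let $N_j=|\{a\in A:\mu(a)\le u_j\}|$, and take the largest $j$ with $N_j\ge2^j$. It exists because $N_0\ge1$. It satisfies $j\le\log_2(N/4)$ and $N_{j+1}<2^{j+1}$. In trial $j$, the probability that one draw has $\mu\le u_j$ and all other draws have $\mu>u_{j+1}$ is

$$r\frac{N_j}N\Big(1-\frac{N_{j+1}}N\Big)^{r-1}\ge\Big(1-\frac2r\Big)^r\ge\frac1{16}.$$

On this event all $O_b$ are equal and have exactly one entry $-1$. The corresponding factor therefore has mean at most $31/32$. So the mean of $\Phi$ is at most $(31/32)^P\le\varepsilon$. ∎

In the next two lemmas, up to three tests run on disjoint thirds of one uniformly random permutation, with independent randomness. Their arms are chosen in advance, so the rounds can be played in their original order. Given the permutation and the threshold $u$, the mean of a product of tests is the product of their means.

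**Lemma C.2.** *For nonempty $S\subset[d]$, an arm $a$, $\theta\ge0$ and $h\ge\underline h(|S|)$, there is a single-task estimator of absolute value at most $12\sqrt m\,T^{1/6}$ whose mean $\gamma$ is nonnegative and satisfies*

$$1_{\mu(a)\le\mu(S)-\theta-3h}-\frac1d\le\gamma\le3\cdot1_{\mu(a)<\mu(S)-\theta}+\frac1d.$$

*Proof.* Draw $u$ uniformly from $[-2h,1]$ and output

$$\frac{1+2h}h\,\Phi(S,u,h)\big(1-\Phi(S,u+2h,h)\big)\big(1-\Phi(\{a\},u-\theta-h,h)\big).$$

The prefactor is at most $3\sqrt m$, and the product of the three conditional means always lies in $[0,1]$.

On a good permutation, this product is at most $\varepsilon$ unless $u<\mu(S)<u+3h$ and $\mu(a)<u-\theta$. Such $u$ form a set of length at most $3h$, which is empty unless $\mu(a)<\mu(S)-\theta$. Other values of $u$ and bad permutations contribute at most $6\sqrt m\,\varepsilon\le1/d$.

If $\mu(a)\le\mu(S)-\theta-3h$, then on a good permutation the product is at least $(1-\varepsilon)^2$ for all $u\in[\mu(S)-2h,\mu(S)-h]$. So $\gamma\ge(1-\varepsilon)^3\ge1-1/d$. ∎

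**Lemma C.3.** *For nonempty $S\subset[d]$, an integer $s\ge1$ and $h_0\ge\underline h(\max\{|S|,s\})$, there is a single-task estimator $Z$ with $|Z|\le17dT^{1/6}$ and*

$$0\le\mu^*-\mathbb EZ\le h_0\Big(6+\frac{20d}s\,1_{\mu(S)>\mu^*+h_0}\Big).$$

*Proof.* Let $I$ be the least nonnegative integer with $s4^I\ge d$. For $0\le i\le I$, let $\alpha_i=2^ih_0$, and partition $[d]$ into $\lceil d/(s4^i)\rceil$ groups of size at most $s4^i$. Note that $\alpha_i\ge\underline h(s4^i)$.

For $u\in[0,1]$, consider the *base term* $1-\Phi(S,u+3h_0,h_0)$. For each level $i$ and each of its groups $G$, consider also the term

$$\big(1-\Phi(G,u,\alpha_i)\big)\,\Phi(S,u+2\alpha_i,\alpha_i)\,\big(1-\Phi(S,u+6\alpha_i,\alpha_i)\big),$$

with the last factor omitted when $i=I$. There are $K'\le4d$ terms in total. Draw $u$ and one term uniformly, evaluate that term, and output $Z=1-\frac1m-K'\cdot(\text{its value})$.

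Let $\Sigma(u)\in[0,4d]$ be the sum of the means of all terms given the permutation. Then $\mathbb EZ=1-\frac1m-\mathbb E\int_0^1\Sigma(u)\,du$. We bound $\Sigma$ on a good permutation.

*Lower bound.* Let $u\ge\mu^*$. If $\mu(S)\le u+3h_0$, the base term has mean at least $1-\varepsilon$. Otherwise take the largest $i\le I$ with $\mu(S)\ge u+3\alpha_i$, and the group at that level containing an optimal arm. If $i<I$, then $\mu(S)<u+6\alpha_i$. In all cases this term has mean at least $(1-\varepsilon)^2$. Thus

$$\mathbb E\int_0^1\Sigma\ge(1-\varepsilon)^3(1-\mu^*)\ge1-\mu^*-\frac1m,$$

which gives $\mathbb EZ\le\mu^*$.

*Upper bound.* The base term integrates to at most $1-\mu(S)+4h_0$. A level-$i$ term has mean at most $\varepsilon$ unless

$$\mu^*-\alpha_i<u<\mu(S)-2\alpha_i\qquad\text{and, if }i<I,\qquad u>\mu(S)-7\alpha_i.$$

This set of $u$ is empty unless $\mu(S)>\mu^*+h_0$. Its length is at most $\mu(S)-\mu^*$ for the single term at level $I$, and at most $5\alpha_i$ for $i<I$. The levels below $I$ together contribute at most $\sum_{i<I}5\alpha_i\cdot\frac{2d}{s4^i}\le20h_0d/s$. The $\varepsilon$ errors and bad permutations add at most $8d\varepsilon\le1/m$. Therefore

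$$\mu^*-\mathbb EZ\le4h_0+\frac2m+\frac{20h_0d}s\,1_{\mu(S)>\mu^*+h_0}.$$

Since $h_0\ge1/m$, the claim follows. ∎
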